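\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\title{A Short Convergence Proof for\\ Low-Precision Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Although low-precision Stochastic Gradient Langevin Dynamics (SGLD) is a simple recursion, its convergence guarantee, due to Zhang, Wilson and De Sa, rests on a separate analysis of the Langevin diffusion. We give a short, self-contained proof that uses no stochastic calculus. An exact-gradient Langevin update is the second-order Taylor polynomial of a Hamiltonian trajectory. At equilibrium the velocity of this trajectory is standard Gaussian at all times, so the discretization error can be read off from the Taylor remainder. The proof keeps the original assumptions and the whole stepsize range, and lowers the discretization constant from $1.65$ to $\sqrt2/3<0.48$. The two companion theorems on low-precision gradient accumulators follow from the same argument, with fewer error terms.
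\end{abstract}

\section{Introduction}

Low-precision arithmetic saves memory and time in training neural networks, at the price of a rounding error in every step \citep{gupta}. \citet{zhang} determined how these errors affect Stochastic Gradient Langevin Dynamics (SGLD) \citep{welling} on strongly log-concave targets. Their main result, Theorem~1 of their paper, concerns full-precision gradient accumulators. It shows that for small stepsizes the limiting 2-Wasserstein error is at most quadratic in the quantization gap of the weights. Two further theorems treat low-precision accumulators.

All three proofs are reductions to Theorem~4 of \citet{dk19}, and that theorem carries most of the difficulty. It requires a stationary solution of the Langevin stochastic differential equation, a moment bound for the gradient under the target, an estimate of the drift along diffusion paths, and a lemma on a nonlinear recursion. Furthermore, it only admits errors that are independent of the current Gaussian noise. Rounding the updated weights violates this condition, so the second and third proofs pass through an auxiliary chain.

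In this paper, we prove the three theorems directly. Let $U$ be the energy function, and let $q$ solve $q''=-\nabla U(q)$ with initial position $X$ and Gaussian initial velocity $\xi$. The second-order Taylor polynomial of $q$, evaluated at time $\sqrt{2\alpha}$, is
\[
X+\sqrt{2\alpha}\,\xi-\alpha\nabla U(X),
\]
which is the Langevin update with stepsize $\alpha$. This identity is classical \citep{neal}, and we use it to dispense with the diffusion. Our contributions are the following:
\begin{itemize}
\item We prove the main theorem of \citet{zhang} from scratch in about a page (Appendix~\ref{app:one}). Beyond calculus and basic properties of couplings, we use only that a Hamiltonian flow exists and preserves volume and energy.
\item We allow the error of a step to depend on the Gaussian noise of that step. As a result, each of the three theorems reduces to computing one mean and one second moment, with no auxiliary chain.
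\item We obtain slightly stronger statements: two constants improve in the first theorem, and two terms disappear from each of the other two.
\end{itemize}

\section{Related Work}

Wasserstein bounds for Langevin algorithms are usually proved by coupling with the diffusion \citep{dm19,dk19} or through gradient flows on the space of measures \citep{dmm}. Recent work gives sharper rates for stepsizes up to $1/M$, where $M$ is the smoothness constant. \citet{dk26} improve the dependence on the condition number by a short refinement of the diffusion coupling, and \citet{pedrotti} obtain a bias linear in the stepsize using the spectral calculus of the generator. Sharper bounds on the effect of gradient noise are available when it is unbiased and mean-square Lipschitz \citep{paulin} or sub-Gaussian \citep{xiong}. We do not compete with these rates. The theorem considered here allows biased errors with only two moments and stepsizes beyond $1/M$. For low-precision sampling, \citet{wang} extend the results of \citet{zhang} to samplers with momentum and to non-log-concave targets.

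The closest ideas come from Hamiltonian Monte Carlo (HMC). \citet{neal} describes the Langevin update as HMC with a single leapfrog step. Comparison with the exact Hamiltonian flow is a standard way to bound the bias of unadjusted HMC \citep{gouraud,bourabee,de24,chen}, and our Lemma~\ref{lem:flow} is the one-step case of that comparison. What we add is the observation that this case, which needs nothing beyond Taylor's formula, replaces all the diffusion estimates behind the low-precision theorems. The scheme of contracting by a gradient step and separating bias from variance is that of \citet{dk19}. The moment calculation for rounded weights follows \citet{zhang}, and the bound on rounding variance by the size of the update is from \citet{li}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stochastic Gradient Langevin Dynamics}

We write $|\cdot|$ for the Euclidean norm and $\norm{Z}=(\E|Z|^2)^{1/2}$ for the $L^2$ norm of a random vector. The distance $W_2(\mu,\nu)$ is the minimum of $\norm{Y-Z}$ over couplings of $Y\sim\mu$ and $Z\sim\nu$. To sample from $\pi\propto e^{-U}$ on $\R^d$, SGLD iterates
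\[
\theta_{k+1}=\theta_k-\alpha\nabla\tilde U(\theta_k)+\sqrt{2\alpha}\,\xi_{k+1},
\qquad \xi_{k+1}\sim\mathcal N(0,I_d).
\]
We keep the assumptions of \citet{zhang} throughout. The energy $U$ is $m$-strongly convex with $m>0$, its gradient is $M$-Lipschitz, and its Hessian is $\Psi$-Lipschitz in operator norm. In particular, $U$ is $C^2$ and $mI\preceq\nabla^2U\preceq MI$. The stochastic gradient is unbiased and satisfies $\E|\nabla\tilde U(x)-\nabla U(x)|^2\le\kappa^2$ for every $x$. The stepsize satisfies
\[
0<\alpha\le 2/(m+M).
\]
Each minibatch, rounding and Gaussian draw uses fresh independent randomness. For each algorithm below, $\mu_k$ is the law of $\theta_k$, and $W_2(\mu_0,\pi)<\infty$.

\subsection{Low-Precision Training}

Stochastic rounding with gap $\Delta$ moves each coordinate to one of its two neighbors in $\Delta\Z$, with probabilities that preserve the mean. As in the proofs of \citet{zhang}, which rely on this unbiasedness, overflow is not modeled. If $x\in\R$ lies at distances $f$ and $\Delta-f$ from its neighbors, the rounding variance is
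\begin{equation}\label{eq:round}
f(\Delta-f)\le\min\left(\Delta^2/4,\ \Delta\operatorname{dist}(x,\Delta\Z)\right).
\end{equation}
Weights are rounded by $Q_W$, with gap $\Delta_W$, and gradients by $Q_G$, with gap $\Delta_G$. We abbreviate
\[
g(x)=Q_G(\nabla\tilde U(x)),\qquad v_0=\Delta_W^2/4,\qquad \sigma^2=\kappa^2+\Delta_G^2d/4 .
\]
The error of $Q_G$ has mean zero given its input, so its variance adds to that of the minibatch. Hence, for every $x\in\R^d$,
\begin{equation}\label{eq:g}
\E g(x)=\nabla U(x),\qquad \E|g(x)-\nabla U(x)|^2\le\sigma^2 .
\end{equation}

\section{Low-Precision SGLD}

We begin with the main theorem, on full-precision gradient accumulators, and then turn to low-precision accumulators without and with variance correction. The three bounds share the term
\[
B_K=(1-\alpha m)^KW_2(\mu_0,\pi)+\frac{\sqrt2}{3}\,\frac Mm\,(\alpha d)^{1/2}.
\]
In \citet{zhang}, this term has $1.65$ in place of $\sqrt2/3$.

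\subsection{Full-Precision Gradient Accumulators}

The algorithm SGLDLP-F rounds the weights only to evaluate the gradient:
\[
\theta_{k+1}=\theta_k-\alpha g(Q_W(\theta_k))+\sqrt{2\alpha}\,\xi_{k+1}.
\]

\begin{theorem}\label{thm:one}
Under the assumptions of Section~\ref{sec:prelim}, SGLDLP-F satisfies, for every $K\ge0$,
\[
W_2(\mu_K,\pi)\le B_K+\min\left(\frac{\Psi\Delta_W^2d}{8m},\frac{M\Delta_W\sqrt d}{2m}\right)
+\sqrt{\frac{(\Delta_G^2+M^2\Delta_W^2)\alpha d+4\alpha\kappa^2}{4m}} .
\]
\end{theorem}

This implies Theorem~1 of \citet{zhang}, which is the same inequality with $1.65$ for $\sqrt2/3$ and $4m$ for $8m$. The constant $\sqrt2/3\approx0.471$ is close to the best possible. Indeed, take $U(x)=|x|^2/2$, $m=M=\alpha=1$ and $\kappa=0$, and let both gaps tend to zero. Then $\mu_1$ tends to $\mathcal N(0,2I_d)$, whose distance from $\pi$ is $(\sqrt2-1)\sqrt d$. Thus no constant below $\sqrt2-1\approx0.414$ is valid.

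\subsection{Low-Precision Gradient Accumulators}

With low-precision accumulators, all iterates, including $\theta_0$, are stored on the grid $\Delta_W\Z^d$. The algorithm SGLDLP-L rounds the result of each update:
\[
\theta_{k+1}=Q_W\left(\theta_k-\alpha g(\theta_k)+\sqrt{2\alpha}\,\xi_{k+1}\right).
\]

\begin{theorem}\label{thm:two}
Under the assumptions of Section~\ref{sec:prelim}, SGLDLP-L satisfies, for every $K\ge0$,
\[
W_2(\mu_K,\pi)\le B_K+\sqrt{\frac{(\alpha\Delta_G^2+\alpha^{-1}\Delta_W^2)d+4\alpha\kappa^2}{4m}} .
\]
\end{theorem}

This implies Theorem~2 of \citet{zhang}, whose bound has the two additional terms
\[
\min\left(\frac{\Psi\Delta_W^2d}{4m},\frac{M\Delta_W\sqrt d}{2m}\right)
\quad\text{and}\quad
\left((1-\alpha m)^K+1\right)\frac{\Delta_W\sqrt d}{2}.
\]
Both come from the passage to the auxiliary chain.

\subsection{Variance-Corrected Quantization}

To offset the variance added by rounding, \citet{zhang} introduce a quantizer $Q^{vc}(y,v,\Delta_W)$ that acts on each coordinate separately. Let $\mathrm{Cat}(u,v)$ be the law on $\{-\Delta_W,0,\Delta_W\}$ with mean $u$ and variance $v$. For a scalar $y$, the output is defined as follows.
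\begin{itemize}
\item If $v>v_0$, draw $x=y+\sqrt{v-v_0}\,\xi$ with $\xi$ standard Gaussian, and let $n$ be the grid point nearest to $x$. Return $n+c$ with $c\sim\mathrm{Cat}(x-n,v_0)$. Given $x$, the output has mean $x$ and variance $v_0$.
\item If $v\le v_0$, let $v_s(y)$ be the variance of $Q_W(y)$. Return $Q_W(y)+c$ with an independent $c\sim\mathrm{Cat}(0,\max(v-v_s(y),0))$. The output has mean $y$ and variance $\max(v,v_s(y))$.
\end{itemize}
The algorithm VC SGLDLP-L is $\theta_{k+1}=Q^{vc}(\theta_k-\alpha g(\theta_k),2\alpha,\Delta_W)$.

\begin{theorem}\label{thm:three}
In addition to the assumptions of Section~\ref{sec:prelim}, suppose that $\E\sum_i|g(\theta_k)_i|\le G$ for all $k$. Put $A=5v_0d$ if $2\alpha>v_0$, and $A=\max(2\Delta_W\alpha G,4\alpha d)$ otherwise. Then VC SGLDLP-L satisfies, for every $K\ge0$,
\[
W_2(\mu_K,\pi)\le B_K+\sqrt{\frac{\alpha\Delta_G^2d+4\alpha\kappa^2}{4m}+\frac{A}{\alpha m}}+\sqrt A .
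\]
\end{theorem}

This implies Theorem~3 of \citet{zhang}, whose bound also contains $\min(\Psi A/m,M\sqrt A/m)$ and $(1-\alpha m)^K\sqrt A$. Like theirs, our bound stays finite as $\alpha\to0$. However, both bounds are at least $2\sqrt{d/m}$ when $2\alpha\le v_0$, so we claim no rate in $\Delta_W$ in that regime.

\section{Conclusion}

We have derived the convergence theorems for low-precision SGLD from a Taylor expansion of one Hamiltonian trajectory and the contraction of a gradient step. The quantizer enters only through the conditional mean and the second moment of the error it causes in one update. Any other rounding scheme can therefore be analyzed by bounding these two quantities.

\appendix

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Put
\[
T(x)=x-\alpha\nabla U(x),\qquad \rho=1-\alpha m\in[0,1),\qquad r=\frac{\sqrt2}{3}M\alpha^{3/2}\sqrt d .
\]
The Jacobian of $T$ is symmetric with eigenvalues in $[1-\alpha M,1-\alpha m]$. This interval lies in $[-\rho,\rho]$ because $\alpha(m+M)\le2$. Hence $T$ is $\rho$-Lipschitz.

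We first show that a Langevin update started from $\pi$ lands within $r$ of another exact sample.

\begin{lemma}\label{lem:flow}
Let $X\sim\pi$ and $\xi\sim\mathcal N(0,I_d)$ be independent. There is a function $X'$ of $(X,\xi)$ such that $X'\sim\pi$ and $\|X'-T(X)-\sqrt{2\alpha}\,\xi\|\le r$.
\end{lemma}

\begin{proof}
Solve $q'=p$, $p'=-\nabla U(q)$ from $(q(0),p(0))=(X,\xi)$. The vector field is $C^1$, globally Lipschitz and divergence-free, so its flow exists for all time and preserves Lebesgue measure (Liouville's theorem). The energy $H=U(q)+|p|^2/2$ is conserved, since $H'=\langle\nabla U(q),p\rangle-\langle p,\nabla U(q)\rangle=0$. The flow therefore preserves the law with density proportional to $e^{-H}$, which is the law of $(X,\xi)$. So $q(u)\sim\pi$ and $p(u)\sim\mathcal N(0,I_d)$ for every $u$, and
\[
\norm{q'''(u)}=\norm{\nabla^2U(q(u))\,p(u)}\le M\sqrt d .
\]
By Taylor's formula and Minkowski's inequality,
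\[
\norm{q(t)-X-t\xi+\frac{t^2}{2}\nabla U(X)}
=\norm{\int_0^t\frac{(t-u)^2}{2}\,q'''(u)\,du}\le\frac{t^3}{6}M\sqrt d .
\]
Take $t=\sqrt{2\alpha}$ and $X'=q(t)$.
\end{proof}

Next we add an error to each update and iterate.

\begin{lemma}\label{lem:iterate}
Suppose that
\begin{equation}\label{eq:chain}
\theta_{k+1}=T(\theta_k)+\sqrt{2\alpha}\,\xi_{k+1}+\eta_k,
\end{equation}
where $\eta_k$ is a function of $\theta_k$ and the fresh randomness of this step, which includes $\xi_{k+1}$. If $\norm{\E[\eta_k\mid\theta_k]}\le b$ and $\norm{\eta_k}\le s$ for all $k$, then
\[
W_2(\mu_K,\pi)\le B_K+\frac{b}{\alpha m}+S,
\qquad\text{where}\quad S=\frac{s}{\sqrt{1-\rho^2}}\le\frac{s}{\sqrt{\alpha m}} .
\]
\end{lemma}

\begin{proof}
Write $w_k=W_2(\mu_k,\pi)$. Couple $\theta_k$ optimally with $X\sim\pi$, and draw the fresh randomness independently of this pair. Then $D=T(\theta_k)-T(X)$ satisfies $\norm D\le\rho w_k$, and $\E\langle D,\eta_k\rangle=\E\langle D,\E[\eta_k\mid\theta_k]\rangle\le\rho w_kb$. Let $X'$ be given by Lemma~\ref{lem:flow} for $(X,\xi_{k+1})$. Expanding $\norm{D+\eta_k}^2$, we get
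\[
w_{k+1}\le\norm{\theta_{k+1}-X'}\le\norm{D+\eta_k}+r\le\sqrt{(\rho w_k+b)^2+s^2}+r .
\]
The vector $(\rho S,s)\in\R^2$ has length $S$. So if $w_k\le a+S$ with $a\ge0$, the triangle inequality in the plane gives
\[
w_{k+1}\le\bigl|(\rho a+b,0)+(\rho S,s)\bigr|+r\le(\rho a+b+r)+S .
\]
Induction from $a=w_0$ yields $w_K\le\rho^Kw_0+(b+r)/(1-\rho)+S$. This is the claim, since $1-\rho=\alpha m\le1-\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $e=Q_W(\theta_k)-\theta_k$. Then $\E[e\mid\theta_k]=0$, and $\E[|e|^2\mid\theta_k]\le v_0d$ by \eqref{eq:round}. Since the gradient and the Hessian are Lipschitz, $h=\nabla U(\theta_k+e)-\nabla U(\theta_k)$ satisfies
\[
|h|\le M|e|,\qquad |h-\nabla^2U(\theta_k)e|\le\frac\Psi2|e|^2 .
\]
SGLDLP-F has the form \eqref{eq:chain} with
\[
\eta_k=-\alpha h-\alpha\bigl(g(\theta_k+e)-\nabla U(\theta_k+e)\bigr).
\]
By \eqref{eq:g}, the last term has mean zero given $(\theta_k,e)$, and so is orthogonal to $h$. Also, $\nabla^2U(\theta_k)e$ has mean zero given $\theta_k$. Therefore
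\[
\bigl|\E[\eta_k\mid\theta_k]\bigr|=\alpha\bigl|\E[h\mid\theta_k]\bigr|
\le\alpha\min\left(\frac{\Psi v_0d}{2},M\sqrt{v_0d}\right),
\qquad
\norm{\eta_k}^2\le\alpha^2(M^2v_0d+\sigma^2).
\]
Apply Lemma~\ref{lem:iterate} with these two bounds as $b$ and $s^2$, and substitute the values of $v_0$ and $\sigma^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}

For either algorithm with low-precision accumulators, define $\varepsilon_k$ by
\[
\theta_{k+1}=y_k+\sqrt{2\alpha}\,\xi_{k+1}+\varepsilon_k,\qquad y_k=\theta_k-\alpha g(\theta_k).
\]
Then \eqref{eq:chain} holds with $\eta_k=\varepsilon_k-\alpha(g(\theta_k)-\nabla U(\theta_k))$. If $\varepsilon_k$ has mean zero given $(\theta_k,y_k)$, the two parts of $\eta_k$ are orthogonal. By \eqref{eq:g}, Lemma~\ref{lem:iterate} then applies with
\begin{equation}\label{eq:low}
b=0,\qquad s^2=\alpha^2\sigma^2+\sup_k\norm{\varepsilon_k}^2 .
\end{equation}

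\begin{proof}[Proof of Theorem~\ref{thm:two}]
Here $\varepsilon_k$ is the error of one stochastic rounding. It has mean zero given $(\theta_k,y_k,\xi_{k+1})$, and $\norm{\varepsilon_k}^2\le v_0d$. Thus \eqref{eq:low} gives $W_2(\mu_K,\pi)\le B_K+\sqrt{(\alpha^2\sigma^2+v_0d)/(\alpha m)}$, which is the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}

\begin{proof}
We check that $\varepsilon_k$ has mean zero given $(\theta_k,y_k)$ and that $\norm{\varepsilon_k}^2\le2A$.

If $2\alpha>v_0$, let $\xi_{k+1}$ be the Gaussian vector drawn by $Q^{vc}$, and put $x=y_k+\sqrt{2\alpha-v_0}\,\xi_{k+1}$. Then
\[
\varepsilon_k=(\theta_{k+1}-x)-\left(\sqrt{2\alpha}-\sqrt{2\alpha-v_0}\right)\xi_{k+1}.
\]
The first term has mean zero given $(\theta_k,y_k,\xi_{k+1})$, and the second has mean zero given $(\theta_k,y_k)$. They are orthogonal, and $\sqrt{2\alpha}-\sqrt{2\alpha-v_0}\le\sqrt{v_0}$. Hence $\norm{\varepsilon_k}^2\le2v_0d\le2A$.

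If $2\alpha\le v_0$, the algorithm draws no Gaussian vector, and we let $\xi_{k+1}$ be an independent one. Given $(\theta_k,y_k)$, the two terms of $\varepsilon_k=(\theta_{k+1}-y_k)-\sqrt{2\alpha}\,\xi_{k+1}$ are independent and centered. Since $\theta_k$ is on the grid, \eqref{eq:round} gives $v_s(y_{k,i})\le\Delta_W\alpha|g(\theta_k)_i|$. Hence
\[
\norm{\varepsilon_k}^2=\E\sum_i\max\bigl(2\alpha,v_s(y_{k,i})\bigr)+2\alpha d
\le\Delta_W\alpha G+4\alpha d\le2A .
\]

In both cases, \eqref{eq:low} and Lemma~\ref{lem:iterate} give $W_2(\mu_K,\pi)\le B_K+S$, where
\[
S^2\le\frac{\alpha^2\sigma^2+2A}{1-\rho^2}
=\frac{\alpha^2\sigma^2}{1-\rho^2}+\frac{A}{1-\rho}+\frac{A}{1+\rho}
\le\left(\frac{\alpha\sigma^2}{m}+\frac{A}{\alpha m}\right)+A .
\]
The theorem follows by subadditivity of the square root.
\end{proof}

\section{Comparison to the Original Proof}

We compare with the argument of \citet{zhang}, including the proof of the theorem of \citet{dk19} that it invokes.

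\paragraph{Discretization.} The original reference process is the stationary diffusion $dL_t=-\nabla U(L_t)\,dt+\sqrt2\,dW_t$, and the local error is $\int_0^\alpha(\nabla U(L_t)-\nabla U(L_0))\,dt$. The increments of $L$ have a Brownian part and a drift part. The drift part needs the inequality $\int|\nabla U|^2d\pi\le Md$, and the two estimates are merged using the stepsize restriction. In Lemma~\ref{lem:flow} the reference path is differentiable and its velocity is exactly Gaussian, so the single inequality $\norm{q'''}\le M\sqrt d$ replaces these steps. Stationarity becomes a change of variables.

\paragraph{Recursion.} The separate lemma on nonlinear recursions is replaced by one triangle inequality in $\R^2$. That lemma gives a better noise term when the gradient noise is very small, but the theorems of \citet{zhang} do not use this refinement.

\paragraph{Low-precision accumulators.} The original proofs analyze a chain of unrounded iterates, treat the rounding error divided by $\alpha$ as gradient noise, and transfer the bound back to $\theta_k$. In Lemma~\ref{lem:iterate}, the Taylor remainder is split off before the square is expanded. Its correlation with $\eta_k$ therefore never enters, and the lemma applies to the rounded iterates themselves.

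\end{document}
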